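\documentclass{amsart}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\owl}{\mathit{ow}\ell_{2,1}}
\newcommand{\fro}{\textnormal{Fro}}
\newcommand{\op}{\textnormal{op}}
\newcommand{\hZ}{\widehat Z}
\newcommand{\hW}{\widehat W}
\newcommand{\hL}{\widehat\Lambda}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spark}{spark}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\argmin}{argmin}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}

\title[Short proofs for orthogonally weighted regularization]{Orthogonally weighted $\ell_{2,1}$ regularization: short proofs of rank-awareness and convergence}
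\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give short, self-contained proofs of the principal results of Petrosyan, Pieper and Tran on orthogonally weighted $\ell_{2,1}$ regularization for joint sparse recovery. Their rank-awareness theorem reduces to one strict inequality for the diagonal of an orthogonal projector. As originally stated, its uniqueness assertion can fail when the spark exceeds the sparsity by exactly one. We prove it in all other cases and determine exactly when it holds in that one. The quadratic estimate behind their convergence analysis follows from a polar decomposition and the convexity of the Euclidean norm. This argument needs no perturbation theory for inverse matrices, and it makes the estimate global, with an explicit constant.
\end{abstract}

\maketitle

\section{Introduction}

In joint sparse recovery one is given $A\in\R^{M\times N}$ and $Y=AX$, and looks for $X\in\R^{N\times K}$ knowing that it is $s$-row sparse, that is, it has at most $s$ nonzero rows. A method is called rank aware if its recovery guarantee improves with the rank of $X$. Minimizing the $\ell_{2,1}$ norm, the sum of the lengths of the rows, does not have this property \cite{DE}. Petrosyan, Tran and Webster \cite{PTW} therefore proposed to orthonormalize the columns first. This leads to the problem
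\begin{equation}\label{eq:P}
\min_{Z\in\R^{N\times K}}\owl(Z)\quad\text{subject to }AZ=Y,
\qquad\text{where }\owl(Z)=\norm{Z(Z^TZ)^{\dagger/2}}_{2,1},
\end{equation}
and, for noisy data and a parameter $\alpha>0$, to
\begin{equation}\label{eq:Palpha}
\min_{Z\in\R^{N\times K}}\ \owl(Z)+\frac1{2\alpha}\norm{AZ-Y}_\fro^2 .
\end{equation}

Petrosyan, Pieper and Tran \cite{PPT} addressed two questions left open in \cite{PTW}: whether \eqref{eq:P} is rank aware, and how to treat \eqref{eq:Palpha} by a convergent algorithm. Our aim is to simplify the proofs of both answers.

i) Their main theorem \cite[Theorem~3.3]{PPT} asserts that an $s$-row sparse $X$ of rank $s$ is the unique solution of \eqref{eq:P} if $s<\spark(A)$. \emph{This statement needs a correction}, since uniqueness can fail when $\spark(A)=s+1$ (Example~\ref{ex:fail}). Theorem~\ref{thm:recovery} proves optimality under the original hypothesis, and uniqueness in every instance where it is true. The argument in \cite{PPT} is already short. It bounds $\owl$ on both sides and analyzes the case of equality to show that minimizers are $s$-row sparse, after which it still needs the uniqueness theorem for row-sparse solutions. We need neither the analysis of equality nor that theorem: a single row outside the support of $X$ shows that a competitor is strictly worse.

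ii) Their convergence result \cite[Proposition~6.8]{PPT} rests on a local quadratic error bound for a convex model of the regularizer \cite[Theorem~A.6]{PPT}. This is the technically hardest result of \cite{PPT}, and here the saving is larger. The original proof combines first and second order perturbation bounds for an inverse Gram matrix, an expansion of the square root, a Lipschitz bound for a matrix-valued map, and a final argument that makes the constants uniform on a small ball. We instead write the normalized matrix as $V=Q+QT$, with $Q$ its polar factor, and apply the subgradient inequality to each row. The resulting bound (Theorem~\ref{thm:model}) holds on the whole space, even where the rank drops, and its constant does not depend on $K$.

No result of \cite{PPT} or \cite{PTW} is used in our proofs. All references to \cite{PPT}, including the correction, concern the arXiv version of November 2023.

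\subsection{Notational conventions}
The rows of matrices $Z,U,V,Q$ are written as column vectors $z_n,u_n,v_n,q_n$, while $a_n=Ae_n$ is the $n$-th column of $A$. The support of a matrix is the set of indices of its nonzero rows. The least number of linearly dependent columns of $A$ is $\spark(A)$, taken to be $\infty$ if $A$ is injective. We write $\abs{z}$ for the Euclidean norm, $\langle Z,Z'\rangle=\tr(Z^TZ')$, and $W^{\dagger/2}$ for the square root of the pseudo-inverse of a positive semidefinite matrix $W$. For such $W$ we put
\[
\norm{z}_W=\sqrt{z^TWz},\qquad \norm{Z}_{W,1}=\sum_n\norm{z_n}_W,\qquad \norm{Z}_{W,2}=\norm{ZW^{1/2}}_\fro .
\]
Finally, $P_Z=Z(Z^TZ)^\dagger Z^T$ is the orthogonal projector onto the column space $\ran Z$.

\subsection{Organization}
Section~\ref{sec:lit} reviews earlier work. Section~\ref{sec:rank} contains the complete proof of the main theorem. Section~\ref{sec:exist} uses the same projectors to recover the existence results of \cite{PPT}. Section~\ref{sec:approx} states the quadratic estimate and derives the optimality conditions, and Section~\ref{sec:alg} deduces convergence. The estimate itself is proved in Appendix~\ref{sec:app}.

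\section{Literature review}\label{sec:lit}

\textbf{Joint sparse recovery.}
Chen and Huo \cite{CH} gave a sufficient condition, in terms of rank and spark, for a row-sparse matrix to be determined by its data. Davies and Eldar \cite[Theorem~2]{DE} showed that for sparsity $s$ and rank $r$ the sharp uniform condition is $2s<\spark(A)-1+r$. For $r=s$ this reads $s+1<\spark(A)$. The inequality appears as a weak one in the arXiv version of \cite[Theorem~3]{PTW}, which seems to be the origin of the slip in \cite{PPT}. Identifying the support by testing whether $a_n\in\ran Y$ is the principle of the MUSIC algorithm, in the form given by Feng and Bresler \cite{FB}; see also \cite[Section~IV]{DE}. We borrow this test in Section~\ref{sec:rank}.

\textbf{The $\owl$ functional.}
That $\owl(Z)$ depends only on $\ran Z$ was observed in \cite[Remark~4.1]{PTW}. It is the sum of the square roots of the diagonal entries of $P_Z$, which are known as leverage scores. The comparison of these numbers with their square roots is the idea of \cite[Lemma~A.2]{PPT}, and we retain it. It also appears in \cite[Lemma~5.1]{LWZB}. We know of no proofs of the results in i) and ii) other than those in \cite{PPT}.

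\textbf{Proximal algorithms.}
The relaxation, the model function and the algorithm below are those of \cite{PPT}. The passage from a quadratic upper bound to descent is standard; see, e.g., \cite{BT}. For $\ell_{2,1}$ minimization under orthogonality constraints, Xiao, Liu and Yuan \cite{XLY} had earlier used closed-form multipliers to obtain explicit proximal steps. Comparing a matrix with its polar factor is common in that area \cite{HXLT}. The two elementary inequalities in our appendix are classical: \eqref{eq:sgn} is a form of the inequality of Massera and Sch\"affer \cite{MS}, and \eqref{eq:polar} goes back to Fan and Hoffman \cite{FH} and Mirsky \cite{Mi}. We include their one-line proofs.

\section{Rank-awareness}\label{sec:rank}

Put $p_n(Z)=\abs{P_Ze_n}\in[0,1]$. The matrix $Q=Z(Z^TZ)^{\dagger/2}$ satisfies $QQ^T=P_Z$, so its $n$-th row has length $p_n(Z)$. Thus
\begin{equation}\label{eq:lev}
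\owl(Z)=\sum_np_n(Z),\qquad \rank Z=\tr P_Z=\sum_np_n(Z)^2 .
\end{equation}
By definition, $p_n(Z)=0$ exactly when $z_n=0$, and $p_n(Z)=1$ exactly when $e_n\in\ran Z$. In particular, $\owl(Z)\le s$ if $Z$ is $s$-row sparse.

\begin{theorem}\label{thm:recovery}
Let $1\le s<\spark(A)$, let $X\in\R^{N\times K}$ be $s$-row sparse of rank $s$ with support $\Omega$, and let $Y=AX$. Then $X$ solves \eqref{eq:P}. It is the unique solution if $s+1<\spark(A)$ or, more generally, if
\begin{equation}\label{eq:music}
a_n\notin\ran Y\quad\text{for all }n\notin\Omega .
\end{equation}
\end{theorem}

\begin{proof}
The $s$ columns $a_n$, $n\in\Omega$, are independent. Hence $\rank Y=s$, these columns span $\ran Y$, and $X$ is the only feasible matrix supported in $\Omega$. In particular, \eqref{eq:music} holds if $s+1<\spark(A)$. For every feasible $Z$,
\begin{equation}\label{eq:chain}
\owl(Z)=\sum_np_n(Z)\ \ge\ \sum_np_n(Z)^2=\rank Z\ \ge\ \rank Y=s\ \ge\ \owl(X).
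\end{equation}
If $Z\ne X$, then $z_n\neq0$ for some $n\notin\Omega$, so $p_n(Z)>0$. Under \eqref{eq:music} we also have $p_n(Z)<1$, because $e_n\in\ran Z$ would give $a_n\in\ran(AZ)=\ran Y$. The first inequality in \eqref{eq:chain} is then strict.
\end{proof}

This completes the proof of the main theorem. The next result shows that nothing is lost by imposing \eqref{eq:music}.

\begin{proposition}\label{prop:sharp}
In the setting of Theorem~\ref{thm:recovery}, the solutions of \eqref{eq:P} are exactly the $s$-row sparse feasible matrices. If \eqref{eq:music} fails, there is more than one.
\end{proposition}

\begin{proof}
By \eqref{eq:chain} the minimum is $s$, so every $s$-row sparse feasible matrix is a solution. Conversely, equality in \eqref{eq:chain} forces $p_n(Z)\in\{0,1\}$ for all $n$, so a solution has exactly $s$ nonzero rows. Suppose that $a_n=\sum_{j\in\Omega}c_ja_j$ with $n\notin\Omega$. As $\spark(A)>1$, some $c_i$ is nonzero. The columns indexed by $(\Omega\setminus\{i\})\cup\{n\}$ then span $\ran Y$. Hence some feasible $Z$ is supported in this set. It is $s$-row sparse and differs from $X$ in row $i$.
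\end{proof}

\begin{example}\label{ex:fail}
Let $A=(1\ \ 1)$ and $X=(1,0)^T$, so that $s=\rank X=1<2=\spark(A)$. The matrix $Z=(0,1)^T$ has $AZ=AX$ and $\owl(Z)=\owl(X)=1$. Thus the uniqueness assertion of \cite[Theorem~3.3]{PPT} is false as stated. More generally, whenever $\spark(A)=s+1$, condition \eqref{eq:music} fails if $\Omega$ indexes $s$ out of $s+1$ dependent columns.
\end{example}

The qualitative conclusion of \cite{PPT} is unaffected.

\begin{corollary}
Problem \eqref{eq:P} is rank aware. Precisely, let $\spark(A)/2\le s\le\spark(A)-2$ and $K\ge s$. Then \eqref{eq:P} recovers every $s$-row sparse matrix of rank $s$, while no method recovers all those of rank one.
\end{corollary}

\begin{proof}
The first claim is Theorem~\ref{thm:recovery}. For the second, write a vector in $\ker A$ with $\spark(A)$ nonzero entries as $x-x'$, where $x$ and $x'$ are nonzero, $s$-sparse and disjointly supported. The distinct matrices $xe_1^T$ and $x'e_1^T$ have the same data.
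\end{proof}

\section{Existence of minimizers}\label{sec:exist}

When the rank $r$ of $X$ is smaller than $s$, existence requires a further assumption. Following \cite{PPT}, we say that $A$ has the \emph{$(r,s)$-spherical section property} if $\owl(Z)>\sqrt{rs}$ for all $Z\in\R^{N\times K}$ with $\rank Z\ge r$ and $\ran Z\cap\ker A\ne\{0\}$. Since the orthogonal projectors form a compact set, \eqref{eq:lev} gives \cite[Propositions~4.5 and~4.8]{PPT} together.

\begin{proposition}
Let $X$ be $s$-row sparse of rank $r\ge1$, let $s<\spark(A)$, and let $A$ have the $(r,s)$-spherical section property. Consider either \eqref{eq:P} with $Y=AX$, or \eqref{eq:Palpha} with $\norm{Y-AX}_\fro\le\delta$ and with $\alpha$ and $\delta^2/\alpha$ sufficiently small. Then all minimizing sequences are bounded, and a minimizer exists.
\end{proposition}

\begin{proof}
We claim that, for some $\varepsilon>0$,
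\begin{equation}\label{eq:coercive}
\rank Z\ge r\ \text{ and }\ \owl(Z)\le\sqrt{rs}+\varepsilon\quad\Longrightarrow\quad\abs{Ax}\ge\varepsilon\abs{x}\ \text{ for all }x\in\ran Z.
\end{equation}
Otherwise, take counterexamples $Z_k,x_k$ with $\varepsilon=1/k$ and $\abs{x_k}=1$. Along a subsequence, $P_{Z_k}\to P$ and $x_k\to x$. As $r\le\tr P\le K$, we have $P=P_Z$ for some $Z\in\R^{N\times K}$ of rank at least $r$. Then $\owl(Z)\le\sqrt{rs}$ and $0\neq x\in\ran Z\cap\ker A$, a contradiction.

Let $c=\sqrt{rs}+\varepsilon$. By \eqref{eq:lev} and Cauchy--Schwarz, $\owl(X)\le\sqrt{rs}$. So the objective at $X$ is less than $c$, provided $\delta^2/\alpha<2\varepsilon$ in the noisy case. An admissible $Z$ with objective at most $c$ satisfies $AZ=AX$ in the first problem, and $\norm{AZ-AX}_\fro\le\delta+\sqrt{2\alpha c}$ in the second. Since $\rank(AX)=r$, this gives $\rank Z\ge\rank(AZ)\ge r$ for small $\alpha$. By \eqref{eq:coercive}, $\varepsilon\norm{Z}_\fro\le\norm{AZ}_\fro$. These $Z$ therefore form a bounded set, which contains the tail of every minimizing sequence.

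It remains to see that $\owl$ is lower semicontinuous. If $Z_k\to Z$, pass to a subsequence which realizes $\liminf\owl(Z_k)$ and along which $P_{Z_k}\to P$. Then $PZ=Z$, so $\owl(Z)\le\sum_n\abs{Pe_n}=\lim\owl(Z_k)$.
\end{proof}

\section{The approximate problem}\label{sec:approx}

Fix $\gamma\in[0,1]$ and write $\theta=1-\gamma$. The relaxation introduced in \cite{PPT} is
\[
G[Z]=\gamma I+\theta Z^TZ,\qquad \Psi_\gamma(Z)=\norm{Z}_{G[Z]^\dagger,1},\qquad J(Z)=\Psi_\gamma(Z)+\frac1{2\alpha}\norm{AZ-Y}_\fro^2,
\]
so that $\Psi_0=\owl$. Call $\hZ$ \emph{regular} if $G[\hZ]$ is invertible, which is automatic for $\gamma>0$. For regular $\hZ$ put
\[
\hW=G[\hZ]^{-1},\qquad \hL=-\theta\sum_{n:\,\widehat z_n\ne0}\frac{\hW\widehat z_n\widehat z_n^T\hW}{\norm{\widehat z_n}_{\hW}} .
\]
Both matrices depend continuously on regular $\hZ$, since the $n$-th summand tends to zero with $\widehat z_n$.

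\begin{theorem}\label{thm:model}
Let $\hZ$ be regular. For every $Z\in\R^{N\times K}$,
\begin{equation}\label{eq:model}
\abs*{\Psi_\gamma(Z)-\norm{Z}_{\hW,1}-\langle\hZ\hL,Z-\hZ\rangle}\le\frac{13}{2}\sqrt{\theta N}\,\norm{Z-\hZ}_{\hW,2}^2 .
\end{equation}
Moreover, $Z$ is regular whenever $\norm{Z-\hZ}_{\hW,2}<1$.
\end{theorem}

The proof is in Appendix~\ref{sec:app}. The theorem contains \cite[Theorem~A.6]{PPT}, which gives the bound with an unspecified constant on a ball of unspecified radius. To apply it, define the convex function
\[
m_{\hZ}(Z)=\norm{Z}_{\hW,1}-\norm{\hZ}_{\hW,1}+\langle D[\hZ],Z-\hZ\rangle,\qquad D[\hZ]=\hZ\hL+\frac1\alpha A^T(A\hZ-Y).
\]
Expanding the quadratic term of $J$ and using \eqref{eq:model}, we obtain for all $Z$
\begin{equation}\label{eq:major}
J(Z)-J(\hZ)\le m_{\hZ}(Z)+\frac{L[\hZ]}2\norm{Z-\hZ}_{\hW,2}^2,\qquad L[\hZ]=13\sqrt{\theta N}+\frac1\alpha\norm{A}_\op^2\norm{G[\hZ]}_\op .
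\end{equation}

Call a regular $\hZ$ \emph{stationary} if it minimizes $m_{\hZ}$, that is, if $m_{\hZ}\ge0$. This function separates over the rows. With $b_n$ the $n$-th row of $A^T(A\hZ-Y)$, stationarity therefore means
\[
\frac{\hW\widehat z_n}{\norm{\widehat z_n}_{\hW}}+\hL\widehat z_n+\frac{b_n}{\alpha}=0\quad\text{if }\widehat z_n\ne0,
\qquad\quad \norm{b_n}_{\hW^{-1}}\le\alpha\quad\text{if }\widehat z_n=0 .
\]
These are the first order conditions of \cite[Theorem~5.4]{PPT}.

\begin{corollary}\label{cor:stat}
A regular $\hZ$ is stationary if $m_{\hZ}(Z)\ge-C\norm{Z-\hZ}_{\hW,2}^2$ for some $C$ and all $Z$ near $\hZ$. In particular, every regular local minimizer of $J$ is stationary.
\end{corollary}

\begin{proof}
For any $Z$ and small $t>0$, convexity gives $t\,m_{\hZ}(Z)\ge m_{\hZ}(\hZ+t(Z-\hZ))\ge-Ct^2\norm{Z-\hZ}_{\hW,2}^2$. Divide by $t$ and let $t\to0$. At a local minimizer the hypothesis holds by \eqref{eq:major}.
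\end{proof}

\section{Convergence of the proximal gradient algorithm}\label{sec:alg}

We recall the algorithm of \cite[Section~6]{PPT}. Fix $\beta,\kappa\in(0,1)$, a step size $\sigma_{-1}=\sigma_{\max}>0$ and a regular $Z_0$. Given $Z_k$, put $W_k=G[Z_k]^{-1}$ and
\begin{equation}\label{eq:step}
Z^+_\sigma=\argmin_Z\ m_{Z_k}(Z)+\frac1{2\sigma}\norm{Z-Z_k}_{W_k,2}^2 .
\end{equation}
Explicitly, each row $z$ of $Z_k-\sigma D[Z_k]G[Z_k]$ is multiplied by $1-\sigma/\max\{\sigma,\norm{z}_{W_k}\}$. The step sizes $\sigma=\beta^j\min\{\sigma_{\max},\sigma_{k-1}/\beta\}$, $j=0,1,\dots$, are tried until
\begin{equation}\label{eq:armijo}
Z_\sigma^+\text{ is regular}\quad\text{and}\quad J(Z_\sigma^+)-J(Z_k)\le\kappa\,m_{Z_k}(Z_\sigma^+).
\end{equation}
The first successful value is $\sigma_k$, and $Z_{k+1}=Z^+_{\sigma_k}$. The following is \cite[Proposition~6.8]{PPT}, under the same boundedness hypothesis. Because \eqref{eq:major} is global, the trial step need not be estimated beforehand.

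\begin{proposition}
The line search always terminates, and $J(Z_{k+1})-J(Z_k)\le\kappa\,m_{Z_k}(Z_{k+1})\le0$. If the iterates are bounded, then $\inf_k\sigma_k>0$ and every regular accumulation point is stationary.
\end{proposition}

\begin{proof}
Assume inductively that $Z_k$ is regular and $J(Z_k)\le J(Z_0)$. Write $\mu=m_{Z_k}(Z_\sigma^+)$ and $d=\norm{Z_\sigma^+-Z_k}_{W_k,2}$. Comparison with $Z=Z_k$ in \eqref{eq:step} gives $d^2\le-2\sigma\mu$, so $\mu\le0$. If $\sigma L[Z_k]\le1-\kappa$, then \eqref{eq:major} yields
\[
J(Z_\sigma^+)-J(Z_k)\le(1-\sigma L[Z_k])\mu\le\kappa\mu .
\]
Since $J\ge0$, it follows that $d^2\le2\sigma J(Z_0)/\kappa$. If also $2\sigma J(Z_0)<\kappa$, then $d<1$ and $Z_\sigma^+$ is regular. So \eqref{eq:armijo} holds for all small $\sigma$, which proves the first assertion.

For bounded iterates the numbers $L[Z_k]$ are bounded, so \eqref{eq:armijo} holds for all $\sigma\le\bar\sigma$, with $\bar\sigma>0$ independent of $k$. Either the first trial succeeds and $\sigma_k\ge\sigma_{k-1}$, or $\sigma_k>\beta\bar\sigma$. Hence $\sigma_k\ge\sigma_*:=\min\{\sigma_{\max},\beta\bar\sigma\}$. By \eqref{eq:step}, for every $Z$,
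\[
m_{Z_k}(Z_{k+1})\le m_{Z_k}(Z)+\frac1{2\sigma_*}\norm{Z-Z_k}_{W_k,2}^2 .
\]
The left side tends to zero by the first assertion, because $J(Z_k)$ converges. Along a subsequence converging to a regular $\hZ$, the limit of this inequality is the hypothesis of Corollary~\ref{cor:stat}.
\end{proof}

\appendix

\section{The quadratic estimate for the regularizer}\label{sec:app}

For a vector $x$ let $\sgn x=x/\abs{x}$, with $\sgn0=0$. This is a subgradient of the Euclidean norm at $x$. For all vectors $x$ and $u$,
\begin{equation}\label{eq:sgn}
\abs{u}\,\abs{\sgn x-\sgn u}=\abs[\big]{(\abs{u}-\abs{x})\sgn x+(x-u)}\le2\abs{x-u}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:model}]
For $\theta=0$ every matrix is regular and the left side of \eqref{eq:model} vanishes. Let $\theta>0$.

\emph{Normalization.} As in ridge regression, we absorb $\gamma$ into $K$ extra rows. Put
\[
U=\begin{pmatrix}\sqrt\theta\,\hZ\\ \sqrt\gamma\,I\end{pmatrix}\hW^{1/2},\qquad
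V=\begin{pmatrix}\sqrt\theta\,Z\\ \sqrt\gamma\,I\end{pmatrix}\hW^{1/2},\qquad
H=V-U,\qquad h=\norm{H}_\fro=\sqrt\theta\,\norm{Z-\hZ}_{\hW,2}.
\]
Then $U^TU=I$. Below, $n$ runs over $1,\dots,N$ only. Define
\[
Q=V(V^TV)^{\dagger/2},\qquad T=(V^TV)^{1/2}-I,\qquad S=\sum_n(\sgn u_n)u_n^T .
\]
Thus $V=Q+QT$ and $\norm{Q}_\op\le1$. The matrix $B=V\hW^{-1/2}$ has the same range as $V$, and $B^TB=G[Z]$. Hence $QQ^T=P_V=BG[Z]^\dagger B^T$, and so $\sum_n\abs{q_n}=\sqrt\theta\,\Psi_\gamma(Z)$. Directly from the definitions, $\sum_n\abs{v_n}=\sqrt\theta\,\norm{Z}_{\hW,1}$ and $\hL=-\sqrt\theta\,\hW^{1/2}S\hW^{1/2}$. The latter gives $\langle S,U^TH\rangle=-\sqrt\theta\,\langle\hZ\hL,Z-\hZ\rangle$. After multiplication by $\sqrt\theta$, the claim \eqref{eq:model} therefore reads
\begin{equation}\label{eq:goal}
\abs[\Big]{\sum_n(\abs{v_n}-\abs{q_n})-\langle S,U^TH\rangle}\le\frac{13}2\sqrt N\,h^2 .
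\end{equation}

\emph{Size of $T$.} If $x$ is a unit eigenvector of $T$, its eigenvalue is $\abs{Vx}-\abs{Ux}$, which has modulus at most $\abs{Hx}$. Summing squares over an orthonormal eigenbasis, we get
\begin{equation}\label{eq:polar}
\norm{T}_\fro\le h,\qquad\text{and hence}\qquad\norm{Q-U}_\fro=\norm{H-QT}_\fro\le2h .
\end{equation}
In particular, $\hW^{1/2}G[Z]\hW^{1/2}=(I+T)^2$ is invertible when $h<1$. This proves the assertion on regularity.

\emph{The rows.} Since $v_n-q_n=Tq_n$, the subgradient inequality at $q_n$ and at $v_n$ gives
\[
\sum_n\langle\sgn q_n,Tq_n\rangle\le\sum_n(\abs{v_n}-\abs{q_n})\le\sum_n\langle\sgn v_n,Tq_n\rangle .
\]
We compare both outer sums with $\langle S,T\rangle=\sum_n\langle\sgn u_n,Tu_n\rangle$. For any vector $x_n$, \eqref{eq:sgn} and $\norm{T}_\op\le h$ give
\[
\abs[\big]{\langle\sgn x_n,Tq_n\rangle-\langle\sgn u_n,Tu_n\rangle}
\le h\abs{q_n-u_n}+h\abs{u_n}\,\abs{\sgn x_n-\sgn u_n}
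\le h\abs{q_n-u_n}+2h\abs{x_n-u_n}.
\]
Take $x_n=q_n$ for all $n$, or $x_n=v_n$ for all $n$. By Cauchy--Schwarz and \eqref{eq:polar}, the right sides add up to at most $6\sqrt N h^2$ in either case. Therefore
\begin{equation}\label{eq:rows}
\abs[\Big]{\sum_n(\abs{v_n}-\abs{q_n})-\langle S,T\rangle}\le6\sqrt N\,h^2 .
\end{equation}

\emph{The linear term.} The matrix $S$ is symmetric, so pairing it with $(I+T)^2=(U+H)^T(U+H)$ gives
\[
\langle S,T\rangle-\langle S,U^TH\rangle=\tfrac12\big(\langle S,H^TH\rangle-\langle S,T^2\rangle\big).
\]
For a unit vector $x$ we have $0\le x^TSx\le\sum_n\abs{\langle u_n,x\rangle}\le\sqrt N\,\abs{Ux}=\sqrt N$. Both inner products on the right thus lie in $[0,\sqrt Nh^2]$, and the left side has modulus at most $\frac12\sqrt Nh^2$. Together with \eqref{eq:rows}, this proves \eqref{eq:goal}.
\end{proof}

\begin{remark}
The order $\sqrt N$ in \eqref{eq:model} cannot be improved. Take $\gamma=0$, $K=1$, $N\geq 2$, $\hZ=e_1$ and $Z=(1-t)e_1+(t/\rho)(e_2+\dots+e_N)$, where $\rho=\sqrt{N-1}$ and $t>0$ is small. Then $\norm{Z-\hZ}_{\hW,2}^2=2t^2$, while the remainder is
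\[
\frac{1-t+\rho t}{\sqrt{(1-t)^2+t^2}}-(1+\rho t)=\Big(\rho-\frac12\Big)t^2+O(t^3).
\]
\end{remark}

\end{document}
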